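\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cI}{{\cal I}}

\title{When Are Inhibitors Noise? The Sharp Threshold for Identifying Defectives in Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing with inhibitors, a pool is positive if it contains a defective and no inhibitor. We study the number of non-adaptive tests needed to find $d=n^{\theta+o(1)}$ defectives among $n$ items, $r$ of which are inhibitors. The inhibitors are pooled by the same matrix as the defectives. They therefore act as interference, which a structured design might make less harmful than noise. We prove that no design can do so once $r/d$ exceeds an absolute constant. This gives the sharp threshold, over all designs, for every such ratio and every $\theta\in[0,1)$. For $\theta\ge1/2$ the threshold is $(d+r)\ln d/\ln^22$ at every ratio. When inhibitors are few, they are not noise: up to a correction of second order in $r/d$ (ignoring logarithms), finding only the defectives takes as many tests as classical group testing with $d+r$ defectives. The main tool is a single-letter bound on the mutual information carried by the set difference of two Poisson unions.
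\end{abstract}

\section{Introduction}

Group testing \cite{Dor} locates a few defective items in a large population by testing pools. In group testing with inhibitors (GTI), due to Farach et al.\ \cite{FKKM}, the population also contains items that force a pool to be negative. One may ask for the type of every item, which is the sample classification problem (SCP), or for the defectives alone, which is the defective classification problem (DCP). This paper is about DCP, the subject of much of the literature. Zero-error designs are studied in \cite{DMTV,ADB,CCF,Bui,MF}, and a model in which each inhibitor acts on specific defectives in \cite{GJS}.

Ganesan, Ebrahimi, Jaggi and Saligrama \cite{GEJS} studied non-adaptive designs with vanishing error probability. With $d$ defectives and $r$ inhibitors, they solved DCP with $O((r+d)\log n)$ tests, and showed that $\Omega(r\log n/\log\frac rd)$ tests are needed when $d=o(r)$. Their decoder regards the inhibitors as noise that turns positive outcomes into negative ones. They conclude by suggesting that this view might also improve the lower bound when inhibitors are numerous.

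For an upper bound the view is justified, because a random design makes the inhibitors behave like noise. For a lower bound it is precisely what has to be proved. The blocked tests form a union of $r$ columns of a matrix that the designer chooses. The designer might arrange for this union to be predictable on the tests that contain defectives. In communication theory this is called interference alignment. The analogy is close. Two senders with codewords $A$ and $B$, whose receivers see $A\setminus B$ and $B\setminus A$, form the AND--OR interference channel, and its capacity is unknown \cite{NY,Sha}. Treating interference as noise is known to be optimal for special classes of channels, such as weak Gaussian ones \cite{SKC,AV,MK} and certain discrete ones \cite{LNX}. The sharp results on classical group testing \cite{COGHL} and on group testing with memoryless noise \cite{Noisy} do not meet this difficulty.

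\begin{table*}
\caption{Non-adaptive tests for DCP with vanishing error. Here $d=n^{\theta+o(1)}$ and $r/d\to K$. The quantities $T^*$ and $T_{\rm cl}$ are defined in (\ref{Tstar}) and (\ref{Tcl}). Factors $1+o(1)$ are omitted.}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Regime & Lower bound & Upper bound\\
\hline
\cite{GEJS} & $r=O(d)$ & $\Omega(d\log n)$ & $O(d\log n)$\\
 & $d=o(r)$ & $\Omega(r\log n/\log(r/d))$ & $O(r\log n)$\\
\hline
This work & $K\ge K_0$, every $\theta$ & $T^*$ & $T^*$\\
 & $\theta\ge1/2$, every $K$; or $\theta>0$, $K=\infty$ & $(d+r)\ln d/\ln^22$ & $(d+r)\ln d/\ln^22$\\
 & small $K$, every $\theta$ & $(1-O(K^2\ln^4K))\,T_{\rm cl}$ & $(1+O(K^2))\,T_{\rm cl}$\\
\hline
\end{tabular}
\label{tab}
\end{table*}

Table \ref{tab} compares our results with those of \cite{GEJS}. The contributions are as follows.
\begin{itemize}
\item Section \ref{sec:noise} defines the number of tests $T^*$ obtained by treating the inhibitors as noise. Section \ref{sec:design} shows that it is achievable at every ratio $r/d$.
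\item Section \ref{sec:lower} shows that no design beats $T^*$ when $r/d$ exceeds an absolute constant, or when $\theta\ge1/2$ (Theorem \ref{main}). The central step is Theorem \ref{core}, which rules out alignment for an arbitrary distribution of columns.
\item Section \ref{sec:few} shows that the restriction cannot be dropped. When $r/d$ is small, each inhibitor costs essentially as much as one more defective, although it need not be found (Theorem \ref{few}). For small $\theta$, treating it as noise would cost more by a factor of order $\ln(d/r)$.
\end{itemize}

The new arguments are the proof of Theorem \ref{core} and the lower bound in Theorem \ref{few}. The design is the near-constant column weight design of \cite{JAS}, and its analysis follows the pattern of \cite{AS,COGHL2}. Lemma \ref{mask} adapts the masking argument of \cite{Ald,COGHL}.

\emph{Notation:} Entropies are in nats, $h$ is the binary entropy, and $D(\cdot\|\cdot)$ is the relative entropy of distributions or of Bernoulli parameters. Sets of tests are identified with their indicator vectors, and $A_F$ is the restriction of $A$ to $F$. The Hellinger distance is given by $\rho^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is a metric, $\rho^2$ is jointly convex and does not increase under a channel, and $\rho^2\le D$. We write w.h.p.\ for probability $1-o(1)$. We use the variational inequality
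\begin{equation}\label{DV}
\E_Qf\le D(Q\|P)+\ln\E_Pe^f .
\end{equation}
We also use McDiarmid's inequality \cite{McD}: if a function $f$ of independent variables changes by at most $c_i$ with the $i$-th variable, then $\ln\E e^{f-\E f}\le\frac18\sum c_i^2$.

\section{Model}

The set $\cD$ of $d$ defectives and the set $\cI$ of $r$ inhibitors are disjoint and uniformly distributed among $n$ items. Their $k=d+r$ members are called \emph{active}, and the other items \emph{normal}. The numbers $d$ and $r$ are known. A design consists of $T$ pools fixed in advance. Let $A$ be the set of tests containing a defective, and $B$ the set of tests containing an inhibitor. The set of positive tests is
\[
Y=A\setminus B .
\]
The decoder must output $\cD$. We call $T_0=T_0(n)$ the \emph{threshold} if, for every $\epsilon>0$, vanishing error probability is possible with $(1+\epsilon)T_0$ tests and impossible with $(1-\epsilon)T_0$ tests. Throughout,
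\[
d\to\infty,\qquad \ln d/\ln n\to\theta\in[0,1).
\]
Unless stated otherwise, $r/d\to K\in(0,\infty)$.

The \emph{load} $x_t$ of test $t$ is $k/n$ times the size of its pool, that is, its expected number of active items. A test is \emph{private} to an item if that item is its only active member.

\section{Inhibitors as Noise}\label{sec:noise}

In the limit, a test of load $x$ contains a defective with probability $a$ and is free of inhibitors with probability $b$, where
\[
a=1-e^{-x/(1+K)},\qquad b=e^{-Kx/(1+K)} .
\]
Define
\[
J_K(x)=h(ab)-a\,h(b),\qquad \ell(x)=-x\ln(1-e^{-x}).
\]
Here $J_K(x)$ is the information that the test would carry if blocking were independent from test to test. The function $\ell$ governs the probability that a defective has no private test. Put
\begin{equation}\label{Tstar}
T^*=d\ln n\cdot\min_{x>0}\max\left\{\frac{1-\theta}{J_K(x)},\ \frac{(1+K)\theta}{\ell(x)}\right\}.
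\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $K_0$ with the following property.
\begin{enumerate}
\item If $K\ge K_0$ or $\theta\ge\frac12$, the threshold of DCP is $T^*$. For $\theta\ge\frac12$ this is asymptotic to $(d+r)\ln d/\ln^22$.
\item If $r/d\to\infty$, $\theta>0$ and $k\le n/\ln^2n$, the threshold is $r\ln d/\ln^22$.
\end{enumerate}
\end{theorem}

For large $K$, the order of $T^*$ is $(\theta+1/\ln K)\,r\ln n$. The upper bound of \cite{GEJS} thus has the right dependence on $r/d$ for $\theta>0$, and its lower bound has the right dependence for $\theta=0$.

The analysis uses one more function. Consider a single test with outcome $(A^-\vee A^+)\wedge\neg(B^-\vee B^+)$. The four bits are independent, and indicate that Poisson variables with means $(1-\sigma)\xi$, $\sigma\xi$, $(1-\sigma')K\xi$ and $\sigma'K\xi$ are nonzero, where $\xi=x/(1+K)$. Let $\Psi(\sigma,\sigma')$ be the entropy of the outcome given $(A^-,B^-)$. Then $J_K(x)=\Psi(1,1)-\Psi(0,1)$.

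\begin{lemma}\label{calc}
\begin{enumerate}
\item[(a)] $\Psi$ is concave in each argument on $[0,1]$.
\item[(b)] $\ell$ has its maximum $\ln^22$ at $x=\ln2$ and is concave on $[\frac12,\frac32]$. The function $e^x\ell(x)$ is increasing.
\item[(c)] $(1+K)J_K(\ln2)\ge\frac12$ for every $K$.
\item[(d)] For large $K$, the function $J_K$ is concave on $[\frac12,\frac32]$, and $h(ab)\le J_K(\ln2)$ for every $x$ outside this interval.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Split the Poisson variable of the defectives, or that of the inhibitors, into i.i.d.\ parts $X_1,\dots,X_m$. Hiding the parts one at a time increases $\Psi$ by $I(X_i;Y\mid X_{i+1},\dots,X_m)$, with the other known bit also given. The parts are independent, so these increments decrease in $i$. Continuity gives the claim.

(b) With $u=e^{-x}$ we have $\ell=\ln u\ln(1-u)$, whose maximum is well known to be at $u=\frac12$. The sign of $\ell''$ is that of $x-2(1-e^{-x})$, which is negative on $(0,\frac32]$. Since $-\ln(1-e^{-x})\ge e^{-x}$, the logarithmic derivative of $e^x\ell$ is at least $1+\frac1x-\frac1{1-e^{-x}}\ge0$.

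(c) We have $J_K=aD(b\|ab)+(1-a)D(0\|ab)$, and $(1-a)b=\frac12$ at $x=\ln2$. By Pinsker's inequality and $D(0\|ab)\ge ab$, each term is at least $a/2$. Also $a=1-2^{-1/(1+K)}\ge\frac1{2(1+K)}$.

(d) On $[\frac12,\frac32]$ we have $Ka=x+O(1/K)$ and $b=e^{-x}+O(1/K)$, and likewise for two derivatives. In the same sense, $KJ_K(x)=xe^{-x}\ln K+O(1)$. The function $xe^{-x}$ is strictly concave for $x<2$. Outside the interval, $Kab\le x'e^{-x'}\le0.34$ for large $K$, where $x'=Kx/(1+K)$. It remains to note that $0.34<\frac12\ln2$.
\end{IEEEproof}

Since $\ln^22<\frac12$, parts (b) and (c) give the stated value of $T^*$ for $\theta\ge\frac12$.

\section{Pooling Design and Decoding Algorithm}\label{sec:design}

Fix $x>0$ and let $T=\Theta(k\ln n)$. Each item draws $w=\lceil xT/k\rceil=\Theta(\ln n)$ tests independently and uniformly, with replacement, and joins them.

Call a set of $d$ items \emph{admissible} if it meets every positive test and each of its members lies in a positive test. An admissible set contains no inhibitor. The decoder outputs an admissible set that meets the fewest tests.

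\subsection{Error Analysis}

We first exclude wrong sets that are close to $\cD$.

\begin{lemma}\label{near}
Suppose that $T\ell(x)\ge(1+\epsilon)k\ln d$, with no assumption on $r/d$. There is a constant $\sigma_0>0$ such that w.h.p.\ $\cD$ is admissible and no admissible $\hat\cD$ has $1\le|\hat\cD\setminus\cD|\le\sigma_0k$.
\end{lemma}
\begin{IEEEproof}
Fix a defective. By McDiarmid's inequality, the other active items miss $(e^{-x}+o(1))T$ tests, except with probability $o(1/d)$. Each draw of the defective then gives a new private test with conditional probability at least $e^{-x}-o(1)$. So it has fewer than $\gamma w$ private tests with probability at most $\exp\{-w(D(\gamma\|e^{-x})-o(1))\}$. For a small constant $\gamma$ this is $o(1/d)$, because $wD(0\|e^{-x})\ge T\ell(x)/k$. Thus w.h.p.\ every defective has at least $\gamma w$ private tests.

Condition on the columns of the active items. If $|\hat\cD\setminus\cD|=s$, then $s$ normal items must meet at least $s\gamma w$ specified tests. For $s\le\sigma_0k$ this has probability at most $(sw/T)^{s\gamma w}\le(2x\sigma_0)^{s\gamma w}$, which is at most $n^{-3s}$ if $\sigma_0$ is small. There are at most $n^{2s}$ such sets.
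\end{IEEEproof}

Lemma \ref{near} with $x=\ln2$ proves achievability in part 2) of Theorem \ref{main}, since there $d\le\sigma_0k$.

For distant sets we use the following \emph{typicality} property. Split $\cD$ and $\cI$ into two parts each, with the second parts of sizes $\sigma d$ and $\sigma'r$. Each test then has four bits, recording which parts it meets. W.h.p., for all splittings at once, the empirical distribution of these bits is within $o(1)$ of the distribution that defines $\Psi$. Indeed, by McDiarmid's inequality a deviation $\eta=(\ln n)^{-1/4}$ from the mean has probability $e^{-\Omega(\eta^2T)}$, and there are $2^k$ splittings.

\begin{proposition}\label{ach}
For every $K$ and $\epsilon>0$, DCP can be solved with vanishing error using $(1+\epsilon)T^*$ tests.
\end{proposition}
\begin{IEEEproof}
Take the minimizing $x$ in (\ref{Tstar}). By Lemma \ref{near}, we need only consider sets $\hat\cD$ that replace $s=\sigma d\ge\sigma_0k$ defectives by normal items. Condition on typical columns of the active items. Suppose that $T'$ tests miss $\hat\cD\cap\cD$, that $u$ of these lie in $A$, and that $y$ of them are positive.

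For the decoder to choose $\hat\cD$, its new items must meet at most $u$ of the $T'$ tests, including all $y$ positive ones. Given its size, the set that they meet is uniformly distributed. The probability is therefore at most $\binom uy/\binom{T'}y$. Write $a_\sigma=1-e^{-\sigma\xi}$. By typicality, the logarithm of this bound is, up to $o(T)$,
\begin{align*}
&-Te^{-(1-\sigma)\xi}\,[h(a_\sigma b)-a_\sigma h(b)]\\
&\qquad=-T[\Psi(\sigma,1)-\Psi(0,1)]\le-\sigma TJ_K(x),
\end{align*}
where we used Lemma \ref{calc}(a). The last expression is at most $-(1+\epsilon-o(1))s\ln(n/d)$. There are at most $\exp\{s\ln(n/d)+O(d)\}$ sets to consider, so a union bound completes the proof.
\end{IEEEproof}

\section{Lower Bound for Non-Adaptive Pooling Designs}\label{sec:lower}

In the lower bounds we may assume that the design and the decoder are deterministic and that $T=O(k\ln n)$. There are two usual ways to bound the information in a test. The entropy of its outcome gives $h(ab)$, and revealing the inhibitors gives $b\,h(a)$. Both exceed $J_K(x)$ for all $x$ and $K$, so neither can prove Theorem \ref{main}.

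\subsection{The Poisson Model}

Let $\nu$ be a probability distribution on sets of tests. In the \emph{Poisson model}, $A$ and $B$ are the unions of independent samples from $\nu$, whose numbers are independent Poisson variables with means $d$ and $r$. Again $Y=A\setminus B$. If a sample contains $t$ with probability $p_t$, the load is $x_t=kp_t$. The probabilities $a_t=\Pr\{A_t=1\}$ and $b_t=\Pr\{B_t=0\}$ are then exactly those of Section \ref{sec:noise}, with $K=r/d$. For a given design, $\nu$ is the distribution of the column of a uniformly random item.

\begin{lemma}\label{pois}
For every design, the two models can be coupled so that $(A_t,B_t)$ differs between them with probability $o(1)$, uniformly in $t$. Hence the entropy of any vector computed test by test from $(A,B)$ differs by $o(T)$.
\end{lemma}
\begin{IEEEproof}
Take two independent i.i.d.\ sequences of uniform items. Let $\cD$ be the first $d$ distinct items of the first sequence, and $\cI$ the first $r$ distinct items of the second that lie outside $\cD$. For the Poisson model use initial segments of Poisson length. For some $\eta\to0$, w.h.p.\ both segments used from the first sequence have lengths in $(1\pm\eta)d$, and both segments used from the second have lengths in $(1\pm\eta)r$.

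On this event, a discrepancy at $t$ has two possible causes. The first visit of a sequence to the pool may fall in its window, or the first visit of the second sequence may be to a member of $\cD$. The time of the first visit is geometric, so the total probability is $O(\eta+1/d+d/n)$ whatever the size of the pool. The last claim follows from Fano's inequality, applied to each test.
\end{IEEEproof}

\subsection{Alignment Is Impossible}

\begin{theorem}\label{core}
There is an absolute constant $K_0'$ such that, in the Poisson model with any $\nu$, any $K=r/d\ge K_0'$ and all loads in $[\frac12,\frac32]$,
\[
I(A;Y)\le\sum_tJ_K(x_t).
\]
\end{theorem}

In this subsection $K$ is large, and $C$ denotes absolute constants that may change from line to line. We have $a_t\le\frac3{2K}$ and $\frac15\le b_t\le\frac23$. Put
\[
\Delta=\sum_th(a_tb_t)-H(Y),\quad \tau=\sum_ta_th(b_t)-H(Y|A).
\]
Then $I(A;Y)=\sum_tJ_K(x_t)+\tau-\Delta$. Here $\tau$ is what the design gains from predictable inhibitors, and $\Delta\ge0$ is what it loses from predictable outcomes. We must show that $\tau\le\Delta$.

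The proof rests on the fact that $A$ and $B$ are built from the same columns. If $B$ is predictable on a set of tests, then so is $A$, by Lemma \ref{dilute} below. This in turn makes $Y$ predictable. The relevant set of tests is $A$ itself, which might be atypical, so we enlarge it by independent noise.

\begin{lemma}\label{rare}
Let $V$ be Bernoulli with parameter $a\le\frac3{2K}$, let $U$ be any random variable, and let $\pi=\Pr\{V=1|U\}$. Then
\begin{gather}
aD(P_{U|V=1}\|P_U)\le I(V;U)\le2aD(P_{U|V=1}\|P_U),\label{r1}\\
\Var\pi\le\frac{2I(V;U)}{\ln K},\qquad
\E\big[\pi\mathbf 1_{\pi\ge a\sqrt K/2}\big]\le\frac{3I(V;U)}{\ln K}.\label{r2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\phi(z)=z\ln(z/a)-z+a$, so that $\E\phi(\pi)=aD(P_{U|V=1}\|P_U)$. We have $I(V;U)=\E D(\pi\|a)$ and
\[
\phi(z)\le D(z\|a)\le\phi(z)+(z-a)^2/(1-a).
\]
Since $\phi''$ decreases, so does $\phi(z)/(z-a)^2$. On $[0,1]$ this ratio is therefore at least $\phi(1)\ge\frac12\ln K$. Finally, $\phi(z)\ge\frac13z\ln K$ for $z\ge a\sqrt K/2$. These facts give all the claims.
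\end{IEEEproof}

For a fixed set of tests $F$ with $t\notin F$, write
\[
j_t(F)=I(A_t;A_F),\qquad i_t(F)=I(B_t;B_F).
\]
Let $N_t$ be the number of samples forming $B$ that contain $t$. It is Poisson with mean $rp_t\le\frac32$. The samples that contain $t$ are independent of those that do not.

\begin{lemma}\label{dilute}
If $|g(s)|\le2^s$ for all $s$, then
\[
a_t\Var\E[g(N_t)\mid B_F]\le\frac{C\,j_t(F)}{\ln K}.
\]
In particular, $a_t\,i_t(F)\le C\,j_t(F)/\ln K$.
\end{lemma}
\begin{IEEEproof}
Drop the index $t$. Let $P_s$ be the law of $B_F$ given $N=s$, let $P=\E P_N$, and let $\gamma=\rho(P_0,P_1)$. One channel, namely adding a sample conditioned to contain $t$, maps every $P_s$ to $P_{s+1}$. Hence $\rho(P_s,P_{s'})\le|s-s'|\gamma$. Factor $P_N-P$ as a difference of squares, and note that $\E(\sqrt{P_N}+\sqrt P)^2\le4P$. The Cauchy--Schwarz inequality and convexity give
\begin{align*}
\Var\E[g(N)|B_F]&=\sum_u\frac{\big(\E[g(N)(P_N(u)-P(u))]\big)^2}{P(u)}\\
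&\le4\,\E[g(N)^2\rho^2(P_N,P)]\le C\gamma^2 .
\end{align*}

Let $N'$ be Poisson with mean $dp_t$, conditioned to be positive, and let $P_+=\E P_{N'}$. For large $K$ we have $\E(N'-1)^2\le\frac14$. So $\rho(P_1,P_+)\le\gamma/2$, and the triangle inequality gives $\gamma\le2\rho(P_0,P_+)$.

Let $Q_0$ and $Q_1$ be the laws of $A_F$ given $A_t=0$ and $A_t=1$, and let $m=\lfloor K\rfloor$. Take the union of $m$ independent draws from $Q_0$, and add a Poisson family of samples avoiding $t$ to make up the remaining intensity $r-md$. The result has law $P_0$. If one uniformly chosen draw comes from $Q_1$ instead, the result has law $P_+$. Let $Q'$ be the joint law of the $m$ draws in the second case. Then $\rho(P_0,P_+)\le\rho(Q_0^m,Q')$.

Let $E=\{u:Q_1(u)>\sqrt KQ_0(u)\}$ and $\varepsilon=Q_1(E)$. Put $L=Q_1/Q_0$ outside $E$ and $L=0$ on $E$, and let $\bar L$ be the average of $L$ over the $m$ draws. Then $Q'\ge\bar LQ_0^m$, and $L$ has mean $1-\varepsilon$ under $Q_0$. From $2-2\sqrt z\le(1-z)+(1-z)^2$ we obtain
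\[
\rho^2(Q_0^m,Q')\le\varepsilon+\varepsilon^2+\frac1m\E_{Q_0}(L-1)^2 .
\]
The last expectation is at most $(1+K^{1/4})^2\rho^2(Q_0,Q_1)+\varepsilon$. Therefore
\[
\gamma^2\le C\varepsilon+CK^{-1/2}\rho^2(Q_0,Q_1).
\]
On $E$ the posterior probability that $A_t=1$ is at least $a\sqrt K/2$, so $a\varepsilon\le3j(F)/\ln K$ by (\ref{r2}). If $Q$ is the law of $A_F$, then
\[
j(F)\ge a\big[\rho^2(Q_0,Q)+\rho^2(Q_1,Q)\big]\ge\tfrac a2\rho^2(Q_0,Q_1).
\]
This proves the first claim. For the second, take $g(s)=\mathbf 1_{s=0}$ and use $D(z\|b)\le(z-b)^2/(b(1-b))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{core}]
Let $(A',B',Y')$ be an independent copy of $(A,B,Y)$. Let $W$ contain each test independently with probability $\omega=(\ln K)^{-1/2}$, and put
\[
S=A\cup W,\qquad Z_t=(S_t,S_tA'_t).
\]
Thus $Z$ reveals $S$ and the restriction of $A'$ to $S$. Number the tests. After reversing their order if necessary, we have $\sum_t\E j_t(S_{<t})\le\sum_t\E j_t(S_{>t})$. Define
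\[
U_t=(Y_{<t},Y'_{<t},Z_{>t}),\quad \Phi=\sum_t[I(A_t;U_t)+I(A'_t;U_t)].
\]
Since $S$ is independent of $A'$, we have $\E j_t(S_{>t})=I(A'_t;Z_{>t})$. Hence
\begin{equation}\label{order}
\sum_t\E j_t(S_{<t})\le\sum_t\E j_t(S_{>t})\le\Phi .
\end{equation}

\emph{Step 1: $\tau\le C\Phi/\ln\ln K$.} Given $A$, the outcome $Y$ is equivalent to the restriction of $B$ to $A$. The chain rule, applied from the last test backwards, gives
\[
\tau=\sum_t\E[A_t\,i_t(A_{>t})]\le\sum_t\E[A_t\,i_t(S_{>t})],
\]
where the inequality holds because $i_t$ increases with its argument. Let $\lambda=\ln\ln K$. As $0\le i_t\le1$, we have $e^{\lambda i_t}\le1+i_t\ln K$. Apply (\ref{DV}) to the laws of $S_{>t}$ with and without the condition $A_t=1$. Together with (\ref{r1}) this gives
\[
\lambda\,\E[A_t\,i_t(S_{>t})]\le I(A_t;S_{>t})+a_t\ln K\cdot\E i_t(S_{>t}).
\]
Sum over $t$, and use Lemma \ref{dilute} and (\ref{order}).

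\emph{Step 2: comparison of $Z$ with the outcomes.} We claim that
\begin{equation}\label{step2}
\sum_t[I(Y_t;U_t)+I(Y'_t;U_t)]\le2\Delta+C\omega\Phi .
\end{equation}
Telescoping the entropies $H(Y_{\le t},Y'_{\le t},Z_{>t})$, as in the sum identity of Csisz\'ar and K\"orner \cite{CK}, gives
\[
2H(Y)-H(Z)=\sum_t[H(Y_t,Y'_t|U_t)-H(Z_t|U_t)].
\]
Since $H(Z)\le\sum_tH(Z_t)$, the left side of (\ref{step2}) is at most $2\Delta+\sum_tI(Z_t;U_t)$.

Let $\pi=\Pr\{A_t=1|U_t\}$ and $\pi'=\Pr\{A'_t=1|U_t\}$. Given $S_{>t}$, the triple $(A,B,W)$ is independent of $(A'_t,Y'_{<t},Z_{>t})$. So $\pi$ is a function of $(A,B,W)$, and further conditioning on $(A,B,W)$ does not change $\pi'$. It follows that $\E[D(\pi'\|a_t)\mid A,B,W]\le h(a_t)$ and that
\[
I(Z_t;U_t)=I(S_t;U_t)+\E[S_tD(\pi'\|a_t)].
\]
Now $\E[S_t|U_t]=\omega+(1-\omega)\pi$. Bounding relative entropy by $\chi^2$-divergence and using (\ref{r2}), we get
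\[
I(S_t;U_t)\le\frac2\omega\Var\pi\le4\omega I(A_t;U_t).
\]
Separating the cases $\pi\le\omega$ and $\pi>\omega$, we also get
\[
\E[S_tD(\pi'\|a_t)]\le2\omega I(A'_t;U_t)+h(a_t)\E[\pi\mathbf 1_{\pi>\omega}].
\]
As $\omega\ge a_t\sqrt K/2$, the last term is at most $3\omega^2I(A_t;U_t)$ by (\ref{r2}). This proves (\ref{step2}).

\emph{Step 3: the inhibitors cannot hide a predictable defective.} We claim that
\begin{equation}\label{step3}
I(A_t;U_t)\le20\,I(Y_t;U_t)+\frac C{\ln K}\E j_t(S_{<t}),
\end{equation}
and that the same holds with $A'_t,Y'_t$ in place of $A_t,Y_t$.

Let $R$ be the law of $U_t$, and let $R_A$ and $R_Y$ be its laws given $A_t=1$ and $Y_t=1$. Consider the following channel on values of $U_t$. Draw a Poisson number, with mean $rp_t$, of fresh samples conditioned to contain $t$, and delete their tests from $Y_{<t}$.

The event $Y_t=1$ says that $A_t=1$ and that $B$ has no sample containing $t$. The channel restores those samples, so it maps $R_Y$ to $R_A$. It maps $R$ to the law $\tilde R$ in which their intensity is doubled. Hence
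\[
D(R_A\|\tilde R)\le D(R_Y\|R)\le\frac{I(Y_t;U_t)}{a_tb_t}.
\]
The density of $\tilde R$ with respect to $R$ is $\Lambda=\E[2^{N_t}e^{-rp_t}|U_t]$. By (\ref{DV}) with $f=2\ln\Lambda$,
\begin{align*}
D(R_A\|R)&=D(R_A\|\tilde R)+\E_{R_A}\ln\Lambda\\
&\le D(R_A\|\tilde R)+\tfrac12D(R_A\|R)+\tfrac12\Var\Lambda .
\end{align*}
By (\ref{r1}), it follows that
\[
I(A_t;U_t)\le\frac4{b_t}I(Y_t;U_t)+2a_t\Var\Lambda .
\]
The variable $U_t$ is a function of $(A,W,A',B')$, which is independent of the samples forming $B$, and of the restriction of $B$ to $S_{<t}$. Conditioning on all of these can only increase the variance of the conditional expectation. So Lemma \ref{dilute} gives $a_t\Var\Lambda\le C\,\E j_t(S_{<t})/\ln K$, which proves (\ref{step3}). For the primed variables, let the channel act on $Y'_{<t}$. In the last step use $A'\cup W'$ in place of $S$, where $W'$ is an independent copy of $W$. This set has the same law as $S$.

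\emph{Conclusion.} Sum both versions of (\ref{step3}) over $t$, and use (\ref{step2}) and (\ref{order}). This gives $\Phi\le40\Delta+C\omega\Phi$, so $\Phi\le80\Delta$ for large $K$. By Step 1, $\tau\le C\Delta/\ln\ln K\le\Delta$.
\end{IEEEproof}

\subsection{Defectives without Private Tests}

The second term of (\ref{Tstar}) comes from the masking argument of \cite{Ald,COGHL}. We need a version that retains the individual loads, so that it can be combined with Theorem \ref{core}.

\begin{lemma}\label{mask}
Let $\theta>0$, $r\to\infty$ and $k\le n/\ln^2n$, with no assumption on $r/d$. If the error probability vanishes, then $\sum_t\ell(x_t)\ge(1-o(1))k\ln d$.
\end{lemma}
\begin{IEEEproof}
Call a defective $v$ \emph{masked} if it has no private test. Making $v$ normal then leaves $Y$ unchanged. A correctly decoded configuration in which $v$ is masked is therefore determined by $(\cD\setminus\{v\},\cI)$. Such configurations have total probability at most $d/(n-k+1)=o(1)$.

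Suppose that $\sum_t\ell(x_t)\le(1-\epsilon)k\ln d$ along a subsequence. It suffices to find a masked defective with probability bounded away from zero. Let $\eta=\min(d,r)^{-1/3}$. Make each item active independently with probability $q=(1-\eta)k/n$, and make each active item defective with probability $d/k$. W.h.p.\ this can be completed to a uniform configuration by activating further items, and a masked defective remains masked. We may therefore work in this independent model.

W.h.p.\ every test of load above $\ln^2n$ contains two active items. Discard these tests. An average item lies in $O(\ln^3n)$ of the others. Call an item \emph{heavy} if it lies in more than $\ln^4n$ of them. There are $o(n)$ heavy items. Let $x'_t\le x_t$ be the load of test $t$ without them.

Put $m=\ln^2n$, and generate the active items in two rounds. In the first, decide which heavy items are active, and place each other item in a set $V$ with probability $mq$. In the second, activate each item of $V$ with probability $1/m$. Call a test \emph{open} if it has no active heavy item, and let $g_t$ be the number of its items in $V$. Set
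\[
c_t=-\ln\big(1-(1-1/m)^{g_t-1}\big)
\]
if $t$ is open and $g_t\ge2$, and $c_t=0$ otherwise.

We have $g_tc_t/m\le\ell(g_t/m)+o(1)$ uniformly. For $g_t\le\sqrt m$ this follows from $c_t\le\ln m$, and otherwise from $g_tc_t/m\le\frac{g_t}{g_t-1}\ell(\frac{g_t-1}m)$. The variable $g_t/m$ has mean $(1-\eta)x'_t$ and variance at most $x'_t/m$, and it is independent of whether $t$ is open. Also, $\ell$ is continuous and vanishes at $0$ and $\infty$. By Lemma \ref{calc}(b), uniformly in $t$,
\[
\E[g_tc_t/m]\le e^{-(x_t-x'_t)}\ell(x'_t)+o(1)\le\ell(x_t)+o(1).
\]
By the inequalities of Markov and Chernoff, with probability at least $\epsilon/3$ the first round gives $\sum_tg_tc_t\le(1-\epsilon/2)mk\ln d$, $|V|=(1+o(1))mk$, and $g_t\le2\ln^4n$ for all $t$. Fix such an outcome.

Then $\Omega(mk)$ items $v\in V$ satisfy $\sum_{t\ni v}c_t\le(1-\epsilon/4)\ln d$. Discard the at most $T=o(mk)$ of them that are the only item of $V$ in some test. Increasing events of independent variables are positively correlated \cite{Har}. So each remaining $v$ is a masked defective with probability at least $\frac d{mk}d^{-1+\epsilon/4}$. This event depends only on $v$ and the items of $V$ that share an open test with it. Each such neighborhood meets $O(\ln^{16}n)$ others, so $\Omega(mk/\ln^{16}n)$ of them can be chosen to be disjoint. The corresponding events are independent, and their probabilities sum to $\Omega(d^{\epsilon/4}/\ln^{16}n)\to\infty$. One of them occurs w.h.p.
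\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Achievability was shown in Section \ref{sec:design}. For $\theta\ge\frac12$, and in part 2), the converse follows from Lemma \ref{mask} and $\ell\le\ln^22$.

Now let $K$ be large, and let $G$ be the set of tests with load in $[\frac12,\frac32]$. The set $A_G$ is a function of $\cD$, and $Y_G$ is a function of $(A_G,\cI)$. Hence
\begin{equation}\label{DtoA}
I(\cD;Y_G)\le I(A_G;Y_G)+I(\cD;\cI),
\end{equation}
where $I(\cD;\cI)=\ln\big[\binom nr/\binom{n-d}r\big]=o(d)$. By Fano's inequality,
\[
(1-o(1))\,d\ln\frac nd\le I(A_G;Y_G)+\sum_{t\notin G}H(Y_t).
\]
Pass to the Poisson model by Lemma \ref{pois}. Apply Theorem \ref{core} to the tests in $G$, and Lemma \ref{calc}(d) to the others. Put $\tilde x_t=x_t$ for $t\in G$ and $\tilde x_t=\ln2$ otherwise, and let $\bar x$ be the mean of the $\tilde x_t$. By concavity,
\[
(1-o(1))\,d\ln\frac nd\le\sum_tJ_K(\tilde x_t)\le TJ_K(\bar x).
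\]
If $\theta>0$, Lemmas \ref{mask} and \ref{calc}(b) also give
\[
(1-o(1))\,k\ln d\le\sum_t\ell(\tilde x_t)\le T\ell(\bar x).
\]
Both bounds hold at the same point $\bar x$, so $T\ge(1-o(1))T^*$.
\end{IEEEproof}

\section{GTI with Few Inhibitors}\label{sec:few}

By \cite{COGHL}, for $\theta>0$ the threshold of classical non-adaptive group testing with $k=d+r$ defectives is
\begin{equation}\label{Tcl}
T_{\rm cl}=(d+r)\ln n\cdot\max\left\{\frac{1-\theta}{\ln2},\ \frac\theta{\ln^22}\right\}.
\end{equation}

\begin{theorem}\label{few}
There are absolute constants $K_1,C>0$ such that the following holds for $K\le K_1$ and every $\theta$. DCP can be solved with vanishing error using $(1+CK^2)T_{\rm cl}$ tests, but not using $(1-CK^2\ln^4K)T_{\rm cl}$ tests.
\end{theorem}

\begin{remark}
If $ab\in[\frac14,\frac34]$, then $a\ge\frac14$ and $\frac14\le b=(1-a)^K\le(\frac34)^K$. For small $K$ it follows that $\max_xJ_K(x)\le\ln2-\Omega(K\ln\frac1K)$, and so
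\[
T^*\ge\Big(d+\Omega\big(r\ln\tfrac dr\big)\Big)\log_2\frac nd .
\]
Thus $T^*$ is not the threshold when $K$ is small and $\theta<\frac{\ln2}{1+\ln2}$.
\end{remark}

\subsection{Modified Decoding Algorithm}

Use the design of Section \ref{sec:design}, with $x=\ln2+O(K)$ chosen so that $ab=\frac12$. The decoder now outputs an admissible $\hat\cD$ for which some disjoint set $\hat\cI$ of $r$ inhibitors reproduces $Y$. Since $\ell(x)=\ln^22-O(K^2)$, Lemma \ref{near} applies with $T=(1+CK^2)T_{\rm cl}$. In particular, w.h.p.\ every defective lies in a positive test, so that $\hat\cI\cap\cD=\emptyset$.

It remains to exclude pairs $(\hat\cD,\hat\cI)$ that replace $s=\sigma d\ge\sigma_0k$ defectives and $s'=\sigma'r$ inhibitors by normal items. There are at most $\exp\{(s+s')\ln(n/d)+O(d)\}$ such pairs.

Condition on typical columns of the active items. Replace the numbers $sw$ and $s'w$ of new draws by Poisson variables with these means. This costs a factor $O(T)$ in probability and makes the tests independent. The outcome of each test then passes through a fixed channel whose input is the pair of bits of the retained items. The probability of reproducing $Y$ is at most $e^{-T\hat H}$, where $\hat H$ is the empirical conditional entropy of $Y$ given those bits. By typicality, $\hat H=\Psi(\sigma,\sigma')+o(1)$.

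For small $K$ we have $\Psi(0,0)=0$, $\Psi(1,1)=\ln2$, and
\begin{align*}
\Psi(1,0)&=b\,h(a)=(1-K\ln2+O(K^2))\ln2\ge\tfrac{\ln2}{1+K},\\
\Psi(0,1)&=a\,h(b)\ge K\ln2 .
\end{align*}
By Lemma \ref{calc}(a), $\Psi(\sigma,\sigma')\ge\frac{\sigma+K\sigma'}{1+K}\ln2$ on the whole square. Each pair therefore has probability at most $\exp\{-(1+CK^2-o(1))(s+s')\ln(n/d)\}$. A union bound proves the first half of Theorem \ref{few}.

\subsection{Lower Bound}

Lemma \ref{mask} gives the second term of (\ref{Tcl}). For the first term we apply Fano's inequality twice. As in (\ref{DtoA}),
\begin{equation}\label{f1}
d\ln(n/d)\le H(Y)-H(Y|A)+o(d\ln n).
\end{equation}
Next, let $\cD_1$ be a random $r$-subset of $\cD$, and let $\cD_2=\cD\setminus\cD_1$. Given $(\cD_2,\cI)$, the set $\cD_1$ has entropy $\ln\binom{n-d}r\ge r\ln(n/d)$. It can be decoded from $(\cD_2,\cI)$ and $A\cup B$, since these determine $Y$. The pair $(\cD_2\cup\cI,\cD_1)$ has the same law as $(\cD,\cI)$. Therefore
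\begin{equation}\label{f2}
r\ln(n/d)\le H(A\cup B\mid A)+o(d\ln n).
\end{equation}

Pass to the Poisson model by Lemma \ref{pois}. For a fixed set of tests $F$, let $f(F)=H(B_F)$. This function is increasing, and it changes by at most $h(b_t)$ when $t$ is added. Adding (\ref{f1}) and (\ref{f2}) gives
\begin{equation}\label{f3}
(1-o(1))\,k\ln(n/d)\le H(Y)+\E[f(A^c)-f(A)].
\end{equation}
The defectives are read on $A^c$, whereas the inhibitors consume outcome entropy on $A$. We show that these two sets are almost equally informative about $B$ unless $H(Y)$ is small.

Let $F_0$ be the set of tests with load above $4\ln(1/K)$. Then $\E|F_0\setminus A|\le TK^2$. For a set of tests $y$, define
\[
\Gamma(y)=f(y^c\setminus F_0)-f(y\cup F_0).
\]
Since $Y\subseteq A$,
\[
f(A^c)-f(A)\le\Gamma(Y)+2|F_0\setminus A| .
\]
For a uniformly random $y$, the mean of $\Gamma$ is at most zero, because $y$ and $y^c$ have the same law. The function $\Gamma$ does not depend on the tests in $F_0$, and it changes by at most $2h(b_t)=O(K\ln^2K)$ with any other test. By (\ref{DV}) and McDiarmid's inequality,
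\[
H(Y)+\E\Gamma(Y)\le T\ln2+O(TK^2\ln^4K).
\]
Substituting in (\ref{f3}) completes the proof of Theorem \ref{few}.

\section{Conclusion}

When inhibitors outnumber defectives by a large enough constant factor, no pooling design makes them less harmful than independent noise, and (\ref{Tstar}) is the exact threshold of DCP. The same formula holds at every ratio for $\theta\ge\frac12$. When inhibitors are few, it is nearly optimal to decode them together with the defectives.

Three questions remain. For $\theta<\frac12$, the theorems do not give the exact threshold at intermediate ratios, and the constant $K_0$ from our proof is very large. The Poisson model requires $d\to\infty$, so fixed $d$ and $r$ are not covered. Finally, our decoders use exhaustive search; spatial coupling \cite{COGHL,Noisy} may attain the same thresholds in polynomial time.

\end{document}
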